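# How many imputations does generalized raking need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized raking (GR) is used with missing data and two-phase studies because it offers double robustness through a single set of weights. In practice, the optimal raking variable is replaced by an average over $M$ imputations, often $M=10$. In this paper, we ask how large $M$ must be for the robustness to survive. No fixed number is enough: even with a correct imputation model, GR is inconsistent whenever uncalibrated weighting is asymptotically biased. We propose *product raking*, which is doubly robust for every even $M\ge2$ and multiply robust for marginal estimands. We then determine what any weighting method can achieve. For a bounded mean in a cohort of size $n$, the minimax error of weights built from phase 1 data and $M\geq 2$ imputations has order $n^{-1/2}+(nM)^{-1/4}$. For nonnegative weights it has order $n^{-1/2}+M^{-1}+\{M\log(e+n/M)\}^{-1/2}$. Weighting therefore needs on the order of $n$ imputations to match the uniform rate that augmented weighting attains with one. A nonnegative version of product raking has worst-case limiting bias of order $1/M$, with the optimal leading constant, compared with $1/\sqrt M$ for GR.

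## 1. Introduction

Generalized raking (GR; Deville and Särndal, 1992) adjusts the weights of complete cases so that they reproduce cohort totals of auxiliary variables. The optimal auxiliary variable is the conditional mean of the ideal-data influence function given the always-observed data (Breslow et al., 2009). With this choice, GR shares the efficiency of the optimal augmented inverse probability of coarsening weighted (AIPCW) estimator (Robins et al., 1994; Lumley et al., 2011). Calibration also protects against a misspecified missing-data model (Chan and Yam, 2014), which plain inverse probability of coarsening weighting (IPCW) does not.

The optimal raking variable is rarely available in closed form. It is commonly approximated by imputing the phase 2 variables for everyone and averaging the resulting influence functions (Han, 2016; Han et al., 2021). Williamson et al. (2026a) used this construction and then marginalized the fitted regression; see also Qiu et al. (2026). Williamson et al. (2026b) call that procedure conditional generalized raking (CGR). They introduce marginal generalized raking (MGR), which rakes on the influence function of the marginal estimand. When the missing-data model is wrong, their robustness theorem assumes that the estimated raking variable converges to the optimal one. Both of their studies use ten imputations, and an average of ten random draws does not converge. For AIPCW this is harmless, because the Monte Carlo error averages out across participants. Is it harmless for raking, and if not, how many imputations are needed?

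The closest earlier work concerns weighting on error-prone covariates (Lockwood and McCaffrey, 2016). Wen and Yan (2024) show that entropy balancing is biased under additive errors that are independent of the true covariates. They correct it using replicates, in the spirit of Huang and Wang (2000). We view imputations as replicate measurements of the raking variable. Their errors generally depend on the participant, so the additive model does not apply. Our first theorem extends the bias phenomenon to such errors and to general distance measures. The difference matters more for the remedy: we show that no rule producing nonnegative weights can remove the bias uniformly with fixed $M$. We give a correction that allows negative weights, and matching upper and lower bounds for both kinds of weights. We are not aware of earlier minimax bounds in terms of the number of imputations for this problem.

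Section 2 describes the failure of GR and introduces product raking. Section 3 gives the minimax bounds, Section 4 illustrates the size of the effects, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2. Influence function-based raking with finitely many imputations

### 2.1 Data structure and notation

Let $D$ be the ideal data, including confounders $L$, a binary exposure $X$ and an outcome $Y$. The part $V$ of $D$ is always observed, and $R$ indicates that all of $D$ is observed. We have $n$ independent copies of $(V,R,RD)$. We assume that $R$ and $D$ are independent given $V$, and write $\pi(V)=P(R=1\mid V)$. A subscript $n$ marks an estimator.

### 2.2 Target estimands

The target $\theta_0\in\mathbb R^k$ solves $E\{U(D;\theta_0)\}=0$, and the optimal raking variable is $\eta(V)=E\{U(D;\theta_0)\mid V\}$. For CGR, $U$ is the score of the outcome regression. For MGR, $U=\psi-\mu$, where
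$$
\psi=\frac{X}{g(L)}\{Y-Q(1,L)\}+Q(1,L),
$$
and $g$ and $Q$ are a working propensity score and outcome regression. If either is correct, $E\psi$ equals the treatment-specific mean $\mu_1=E\{E(Y\mid X=1,L)\}$. Williamson et al. (2026b) state their theorem for a parametric projection of $\psi$ and prove it using $\psi$ itself. We use $\psi$.

To account for fitting $Q$ and $g$, one can stack their two scores with $\psi-\mu$ in a single vector $U$. The last coordinate of $\theta_0$ is then $\mu_1$ if either working model is correct.

### 2.3 Generalized raking with multiple imputation

For $m=1,\dots,M$, the analyst imputes the phase 2 variables for all participants, fits the ideal-data model, and evaluates $U$. We write the resulting values, and the initial inverse probability weights, as
$$
H_i^{(m)}=h_m(V_i,\zeta_{im};\kappa_n),\qquad d_i=d(V_i;\kappa_n).
$$
The random seeds $\zeta_{im}$ are independent, identically distributed, and independent of the data. The finite-dimensional vector $\kappa_n$ collects all fitted parameters. Set $H_i=M^{-1}\sum_mH_i^{(m)}$ and $\bar H=n^{-1}\sum_iH_i$.

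The GR weights are $w_i=d_iF(\alpha_n+\lambda_n^\top H_i)$, where $(\alpha_n,\lambda_n)$ is chosen so that
$$
\frac1n\sum_iR_iw_i=1,\qquad \frac1n\sum_iR_iw_iH_i=\bar H. \tag{1}
$$
The function $F$ is determined by the distance measure. We allow any continuous, strictly increasing $F:\mathbb R\to\mathbb R$ whose range contains $(0,\infty)$. The Poisson deviance gives $F(x)=e^x$, and the chi-square distance gives $F(x)=1+x$. The estimator solves $\Psi_n(\theta)=0$, where
$$
\Psi_n(\theta)=\frac1n\sum_iR_iw_iU(D_i;\theta). \tag{2}
$$

We use two regularity assumptions:

- **(A1)** *(convergence of the fits)* $\kappa_n\to_P\kappa^*$. Almost surely, $d$ and $h_m$ are continuous in $\kappa$ at $\kappa^*$, and $U$ is continuous in $\theta$ near $\theta_0$. The function $h_m(\cdot\,;\kappa^*)$ does not depend on $m$.
- **(A2)** *(positivity and boundedness)* For some $\epsilon>0$, $\pi\ge\epsilon$ and $1\le d\le1/\epsilon$. The functions $h_m$ and $U$ are uniformly bounded near $\kappa^*$ and $\theta_0$.

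Without a participant index, $d$, $H^{(m)}$ and $H$ refer to a generic participant at $\kappa^*$. Put $r(V)=\pi(V)d(V;\kappa^*)$, so that the IPCW estimating function at $\theta_0$ has limit $E(r\eta)$. We also define:

- **(A3)** *(correct missing-data model)* $r\equiv1$;
- **(A4)** *(correct imputation model)* $E(H^{(1)}\mid V)=\eta(V)$;
- **(A5)** *(random imputations)* $E\{\operatorname{Var}(H^{(1)}\mid V)\}$ is positive definite.

Multiplying the raking variables by a nonsingular matrix does not change the weights, so this setup also covers influence functions.

**Theorem 1.** *Fix $M\ge1$ and suppose that (A1), (A2), (A4) and (A5) hold. With GR weights, $\Psi_n(\theta_0)$ converges in probability, and its limit is zero if and only if $E(r\eta)=0$. If $E(r\eta)\ne0$, then some fixed neighborhood of $\theta_0$ contains no root of $\Psi_n$ with probability tending to one.*

For a mean, GR is therefore consistent exactly when normalized IPCW is. The theorem applies to the regression estimator underlying CGR, and to MGR even when $Q$ and $g$ are known. The weights depend on the Monte Carlo errors, so they meet part of constraint (1) by favoring participants whose draws happened to be high or low. That part of the adjustment does nothing to the actual data.

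### 2.4 Product raking

With the Poisson deviance, $\lambda_n$ minimizes $\sum_iR_id_i\prod_m\exp\{\lambda^\top(H_i^{(m)}-\bar H)/M\}$. We propose replacing each factor $e^x$ by $1+x$.

> **Algorithm 1: Product raking**
>
> 1. Obtain $d_i$ and $H_i^{(1)},\dots,H_i^{(M)}$ as for GR, with $M$ even.
> 2. Let $\lambda_n$ minimize
> $$\mathcal L_n(\lambda)=\frac1n\sum_iR_id_i\prod_{m=1}^M\{1+\lambda^\top(H_i^{(m)}-\bar H)/M\}.$$
> 3. Set $w_{im}=d_i\prod_{l\ne m}\{1+\lambda_n^\top(H_i^{(l)}-\bar H)/M\}$ and $w_i=M^{-1}\sum_mw_{im}$.
> 4. Solve $\Psi_n(\theta)=0$, using these weights in (2).

The first-order condition is $\sum_{i,m}R_iw_{im}(H_i^{(m)}-\bar H)=0$. Each imputation is thus balanced using weights formed from the others, as in calibration with instrumental variables (Kott, 2006). The product form ensures that the limiting equations have a solution. With $\tilde\eta=E(H^{(1)}\mid V)-EH^{(1)}$, the limit of $\mathcal L_n$ is
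$$
\mathcal L(\lambda)=E\{r\,(1+\lambda^\top\tilde\eta/M)^M\}.
$$
This is a convex power-divergence objective (Cressie and Read, 1984) that contains no Monte Carlo error. Let $\lambda^*$ be its minimizer, $\ell=1+\lambda^{*\top}\tilde\eta/M$, and $\Psi(\theta)=E\{r\ell^{M-1}U(D;\theta)\}$. We need two more assumptions:

- **(A6)** *(informative raking variable)* $\operatorname{Var}(\tilde\eta)$ is positive definite.
- **(A7)** *(smoothness)* $\kappa_n-\kappa^*=O_P(n^{-1/2})$. Locally, $d$, $h_m$ and $U$ range over Donsker classes, and $d$ is uniformly Lipschitz in $\kappa$. The means of the estimating functions (S1) are differentiable at the limiting parameter values. The matrices $E(r\ell^{M-2}\tilde\eta\tilde\eta^\top)$ and $J=\nabla\Psi(\theta_0)$ are nonsingular.

**Theorem 2.** *Fix an even $M\ge2$. Suppose that (A1), (A2), (A6), and either (A3) or (A4) hold. With product raking weights, $\Psi_n(\theta_0)\to_P0$, and the estimator of a mean is consistent.*

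*If (A7) also holds, then with probability tending to one $\Psi_n$ has a root $\theta_n=\theta_0+O_P(n^{-1/2})$, which is asymptotically linear whenever $\kappa_n$ is. If, in addition, both (A3) and (A4) hold, then $\sqrt n(\theta_n-\theta_0)\to_dN(0,J^{-1}\Sigma J^{-\top})$, where*
$$
\Sigma=\operatorname{Var}(U)+E\left[\frac{1-\pi}{\pi}\left\{\operatorname{Var}(U\mid V)+\frac1M\operatorname{Var}(H^{(1)}\mid V)\right\}\right].
$$

Apart from the term in $1/M$, this is the variance of the optimal AIPCW estimator based on $U$. With the stacked $U$ of Section 2.2, two imputations give multiple robustness for $\mu_1$. It suffices that one of the missing-data and imputation models is correct, and that one of the outcome and propensity models is correct.

The weights can be negative, and the theorem is not uniform over distributions. The next section shows that any weighting method faces such limitations.

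## 3. Minimax bounds for weighting estimators

### 3.1 Weighting rules

We now estimate $\mu=E\psi$ for a known function $\psi=\psi(D)\in[0,1]^k$. We work with uncentered variables, so $\eta=E(\psi\mid V)$. The imputation model is exact: given the data, the $H_i^{(m)}$ are independent draws from the law of $\psi$ given $V_i$. The missing-data model may be wrong by a bounded factor. Fix $\bar d\ge\Gamma>1$, and let $\mathcal P$ contain all distributions and initial weight functions $d(V)$, suitably rescaled, for which
$$
1\le r(V)\le\Gamma,\qquad d(V)\le\bar d .
$$

A *weighting rule* is any measurable map from $(V_i,R_i,d_i,H_i^{(1)},\dots,H_i^{(M)})_{i\le n}$ to weights $w_i$ that sum to one and vanish when $R_i=0$. This includes GR with any distance measure and any transformation of the imputations and phase 1 data. As in GR, the observed $\psi_i$ are not used to choose the weights once the imputations are given. The risk of a rule is
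$$
\sup_{\mathcal P}E\Big\|\sum_iw_i\psi_i-\mu\Big\|_\infty,
$$
where we count the error as 1 if there are no complete cases. Let $\rho^\pm(n,M)$ be the infimum of the risk over all rules. Let $\rho^+(n,M)$ be the infimum over nonnegative rules, whose estimates always lie in the parameter space.

For comparison, let $p_i=R_id_i/\sum_jR_jd_j$. The AIPCW estimator $\bar H+\sum_ip_i(\psi_i-H_i)$ has risk $O(n^{-1/2})$ even when $M=1$, because its residuals are conditionally independent with mean zero.

### 3.2 Results for all sample sizes and numbers of imputations

**Theorem 3.** *Let $k=1$. For all $n\ge1$ and $M\ge2$,*
$$
\rho^\pm(n,M)\asymp\frac1{\sqrt n}+\frac1{(nM)^{1/4}},\qquad
\rho^+(n,M)\asymp\frac1{\sqrt n}+\frac1M+\frac1{\sqrt{M\log(e+n/M)}} .
$$
*For $M=1$, both are of order one. The implied constants depend only on $\Gamma$ and $\bar d$.*

This answers the question in our title. Uniform consistency requires exactly two imputations if negative weights are allowed, and $M\to\infty$ otherwise. In both cases, a uniform root-$n$ rate is possible if and only if $M/n$ is bounded away from zero.

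### 3.3 Results for nonnegative weights and fixed $M$

The rules attaining the rates in Theorem 3 use $\Gamma$ and treat one mean at a time. For fixed $M$, a constrained form of product raking needs neither restriction. Let $c_n=1-1/\log(n+2)$. For $a\in\mathbb R^k$ with $\|a\|_1\le c_n$, define
$$
\ell_a(u)=\frac{1+a^\top(2u-\mathbf 1)}2,\qquad
w_{im}(a)=R_id_i\prod_{l\ne m}\ell_a(H_i^{(l)}),\qquad
m_n(a)=\frac{\sum_{i,m}w_{im}(a)H_i^{(m)}}{\sum_{i,m}w_{im}(a)} .
$$
*Nonnegative product raking* chooses $a_n$ to minimize $\|m_n(a)-\bar H\|_\infty$ and sets $w_i\propto\sum_mw_{im}(a_n)$. Its performance is described by
$$
B_K=\max_{0<x\le1}\,(1-x)\tanh\{\tfrac14\log(\Gamma x^K)\}.
$$
Substituting $x=e^{-y/K}$ shows that $KB_K\to C_\Gamma:=\max_{y\ge0}y\tanh\{(\log\Gamma-y)/4\}>0$.

**Theorem 4.** *Fix $k\ge1$ and $M\ge2$.*

*(a) For every $n$, $\rho^+(n,M)\ge B_M$.*

*(b) The limit superior, as $n\to\infty$, of the risk of nonnegative product raking is at most $B_{M-1}$.*

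*(c) For $s>0$, let $\mathcal P_s\subset\mathcal P$ be the subclass on which $E|a^\top(\eta-\mu)|\ge s$ whenever $\|a\|_1=1$. If $M>1+2s^{-1}\log\Gamma$, nonnegative product raking has risk $O(n^{-1/2})$ over $\mathcal P_s$. If $k=1$, $s\le1/4$ and $M\le(3s)^{-1}\log\Gamma$, no nonnegative rule is uniformly consistent over $\mathcal P_s$.*

*(d) Let $k=1$. Let $b_M$ be the supremum of the absolute limiting bias of GR with the Poisson deviance, over members of $\mathcal P$ with $\operatorname{Var}(H)>0$. Then $b_M\le(\log\Gamma)/(4\sqrt M)$ and $\liminf_{M\to\infty}\sqrt M\,b_M\ge u_\Gamma/2$, where $u_\Gamma>0$ solves $u=\tanh(\frac12\log\Gamma-u)$.*

By (a) and (b), nonnegative product raking with $M$ imputations does at least as well in large samples as any nonnegative rule with $M-1$. The best worst-case limiting bias is $\{C_\Gamma+o(1)\}/M$, however many means share the weights. By (c), the bias disappears once $M$ exceeds a threshold set by the strength of the phase 1 data.

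## 4. Numerical illustration

The values here are computed from the limiting formulas, without simulation. First consider a scalar mean and the chi-square distance, under the assumptions of Theorem 1. Let $\tau^2=\operatorname{Var}(\eta)$ and $\sigma^2=E\{\operatorname{Var}(H^{(1)}\mid V)\}$, both under the distribution reweighted by $r/Er$. The limiting regression slope of $\psi$ on $H$ is $\tau^2/(\tau^2+\sigma^2/M)$. Hence
$$
\text{limiting bias of GR}=\frac{\sigma^2}{\sigma^2+M\tau^2}\times\text{limiting bias of IPCW}.
$$
If $\tau^2/(\tau^2+\sigma^2)=0.2$, ten imputations leave 29% of the IPCW bias in place.

Next take the Poisson deviance, $M=10$ and $\Gamma=e^2$. In the two-stratum example used to prove Theorem 4(d), the absolute limiting bias is 0.120 for IPCW, 0.073 for GR, and zero for product raking. Over all of $\mathcal P$, the limiting risk of nonnegative product raking is at most $B_9\approx0.026$. No nonnegative rule can guarantee less than $B_{10}\approx0.023$.

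Williamson et al. (2026b) saw no appreciable bias in their scenario with a misspecified missing-data model. This is compatible with Theorem 1. The variables omitted there are unrelated to the outcome, exposure and confounders, so one would expect little IPCW bias to begin with.

## 5. Conclusions

The number of imputations affects the consistency of raking as well as its efficiency. When sampling probabilities are known by design, the bias in Theorem 1 does not arise. When they are modeled, GR with fixed $M$ does not have the protection that a correct imputation model gives to AIPCW. Product raking restores that protection with the same imputations, and still returns one weight per participant.

Our lower bounds treat the imputation model as a sampler, give each participant $M$ draws, and place no smoothness restriction on $\eta$. They can be avoided by computing $\eta$ exactly, by pooling draws across similar participants when $\eta$ is smooth, or by using the observed $\psi_i$ directly, as AIPCW does. We have assumed bounded estimating functions. The finite-sample behavior of product raking, whose empirical objective need not be convex, remains to be studied.

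# Supplementary Material

## S1. Generalized raking and product raking

Write $\mathbb P_n$ for the sample average. Suppose that $f(\cdot\,;\xi)$ is bounded near $\xi^*$ and almost surely continuous at $\xi^*$. By dominated convergence, the mean of its oscillation over a ball about $\xi^*$ tends to zero with the radius. So for each $\delta>0$ there is a ball on which $\sup_\xi\|\mathbb P_nf(\xi)-Ef(\xi^*)\|\le\delta$ with probability tending to one. We call this the *local law of large numbers*. It allows us to replace $\kappa_n$ by $\kappa^*$ when taking limits of averages.

### S1.1 Proof of Theorem 1

Let $\Phi(x)=\int_0^xF$. The constraints (1) are the first-order conditions for minimizing the convex function $\mathbb P_n\{Rd\,\Phi(\alpha+\lambda^\top H)-\alpha-\lambda^\top H\}$. This converges pointwise in probability to
$$
G(\alpha,\lambda)=E\{r\,\Phi(\alpha+\lambda^\top H)-\alpha-\lambda^\top H\}.
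$$
Since $\epsilon\le r\le1/\epsilon$, the range condition on $F$ gives $r\Phi(x)-x\ge|x|/2-C$ for a constant $C$. By (A5), $\operatorname{Var}(H)$ is positive definite. Thus $G$ is coercive and strictly convex, with a unique minimizer $(\alpha,\lambda)$.

If convex functions converge pointwise in probability to a function with a unique minimizer, their minimizers exist with probability tending to one and converge to it (Newey and McFadden, 1994, Theorem 2.7). Hence $(\alpha_n,\lambda_n)\to_P(\alpha,\lambda)$.

Put $F^*=F(\alpha+\lambda^\top H)$. The limiting constraints are $E(rF^*)=1$ and $E(rF^*H)=EH=0$. Given $V$, the variables $R$, $D$ and $H$ are independent, so $\Psi_n(\theta_0)\to_P\Psi^*:=E(rF^*\eta)$. Using $E(H-\eta\mid V)=0$, we obtain
$$
\lambda^\top\Psi^*=-E\{rF^*\lambda^\top(H-\eta)\}
=-E\Big[r\{F(\alpha+\lambda^\top H)-F(\alpha+\lambda^\top\eta)\}\,\lambda^\top(H-\eta)\Big].
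$$
The last integrand is nonnegative, and it is positive whenever $\lambda^\top(H-\eta)\ne0$. By (A5), $\lambda\ne0$ therefore implies $\Psi^*\ne0$.

If $\lambda=0$, the constraints give $F^*=1/Er$ and $E(r\eta)=0$, so $\Psi^*=0$. Conversely, if $E(r\eta)=0$, then $(F^{-1}(1/Er),0)$ is a stationary point of $G$, so $\lambda=0$. This proves the equivalence. The last assertion follows from the local law of large numbers, now including $\theta$ among the parameters. ∎

### S1.2 Proof of Theorem 2

*Consistency.* The imputations at $\kappa^*$ are independent given $V$. The coefficients of the polynomial $\mathcal L_n$ therefore converge to those of $\mathcal L$. By (A6) and the evenness of $M$, $\mathcal L$ is strictly convex, and its terms of degree $M$ sum to at least $c\|\lambda\|^M$ for some $c>0$. With probability tending to one,
$$
\mathcal L_n(\lambda)\ge \tfrac c2\|\lambda\|^M-C(1+\|\lambda\|)^{M-1}\quad\text{for all }\lambda .
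$$
Minimizers of $\mathcal L_n$ then exist and lie in a fixed compact set, on which the convergence is uniform. Hence $\lambda_n\to_P\lambda^*$. By the local law of large numbers and a finite cover, $\Psi_n\to_P\Psi$ uniformly near $\theta_0$.

Under (A4), $\tilde\eta=\eta$, so $\Psi(\theta_0)=E(r\ell^{M-1}\eta)=\nabla\mathcal L(\lambda^*)=0$. Under (A3), $\nabla\mathcal L(0)=E\tilde\eta=0$, so $\lambda^*=0$ and $\Psi(\theta_0)=E\{U(D;\theta_0)\}=0$.

For a mean, the estimation error is $\Psi_n(\theta_0)/\mathbb P_n(Rw)$. The denominator converges to $E(r\ell^{M-1})$, which equals $E(r\ell^M)$ because $\nabla\mathcal L(\lambda^*)=0$. This is positive because $E\ell=1$ and $M$ is even.

*Expansion.* Under (A7), the map $\theta\mapsto\theta-J^{-1}\Psi_n(\theta)$ sends any sufficiently small closed ball about $\theta_0$ into itself, with probability tending to one. Brouwer's theorem gives a consistent root $\theta_n$.

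Let $\xi=(c,\lambda,\theta)$ and $t_m=\prod_{l\ne m}\{1+\lambda^\top(H^{(l)}-c)/M\}$. Define $f=(f_1,f_2,f_3)$ by
$$
f_1=H-c,\qquad f_2=\frac{Rd}M\sum_mt_m(H^{(m)}-c),\qquad f_3=\frac{Rd}M\sum_mt_m\,U(D;\theta), \tag{S1}
$$
with $d$ and $H^{(m)}$ evaluated at $\kappa$. Then $\xi_n=(\bar H,\lambda_n,\theta_n)$ solves $\mathbb P_nf(\xi,\kappa_n)=0$, and its limit $\xi^*$ solves $Ef(\xi,\kappa^*)=0$.

Sums and products of bounded Donsker classes are Donsker, and $f$ is $L_2$-continuous at $(\xi^*,\kappa^*)$. The empirical process therefore differs by $o_P(1)$ between the estimated and limiting values (van der Vaart, 1998, Lemma 19.24). Writing $J_\xi$ and $J_\kappa$ for the derivatives of $Ef$, we get
$$
0=\mathbb P_nf(\xi^*,\kappa^*)+J_\xi(\xi_n-\xi^*)+J_\kappa(\kappa_n-\kappa^*)+o_P(n^{-1/2}+\|\xi_n-\xi^*\|).
$$
The matrix $J_\xi$ is block triangular, with nonsingular diagonal blocks $-I$, $(1-1/M)E(r\ell^{M-2}\tilde\eta\tilde\eta^\top)$ and $J$. The rate and asymptotic linearity follow.

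*Variance.* Under (A3) and (A4), $\xi^*=(0,0,\theta_0)$. At the limiting values, $f_0=f_1-f_2+f_3$ equals $U+(R/\pi-1)(U-H)$. Its mean remains zero if only $c$, or only $\lambda$, is varied. If only $\kappa$ is varied, its mean is
$$
E\big[\{\pi d(\kappa)-1\}\{H(\kappa^*)-H(\kappa)\}\big]=o(\|\kappa-\kappa^*\|).
$$
Hence $\theta_n-\theta_0=-J^{-1}\mathbb P_nf_0+o_P(n^{-1/2})$. Conditional independence given $V$ yields $\operatorname{Var}(f_0)=\Sigma$. ∎

## S2. A reduction for the lower bounds

Write $w\cdot z=\sum_iw_iz_i$. Let $\nu$ be a finitely supported law of a pair $(\eta,\pi)\in[0,1]\times\{1/\Gamma,1\}$, and let $\mu_\nu$ be the mean of $\eta$. In the *experiment generated by $\nu$*, the pairs $(\eta_i,\pi_i)$ are independent draws from $\nu$. Given these, $R_i\sim\text{Bern}(\pi_i)$ and $\psi_i,H_i^{(1)},\dots,H_i^{(M)}\sim\text{Bern}(\eta_i)$, all independently. Let $\mathcal S$ collect the $R_i$ and $H_i^{(m)}$. The next lemma uses the device of Robins and Ritov (1997) to make $V$ uninformative.

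**Lemma S1.** *For any two such laws $\nu_0,\nu_1$, possibly equal,*
$$
\rho^\pm(n,M)\ge\inf_w\frac12\sum_{j=0}^1E_{\nu_j}|w\cdot\psi-\mu_{\nu_j}|,
$$
*where the infimum is over rules depending only on $\mathcal S$. The same holds for $\rho^+$ and nonnegative rules.*

*Proof.* Let $V$ be uniform on $\{1,\dots,N\}$ and $d\equiv\Gamma$. Draw the $N$ pairs $(\eta(v),\pi(v))$ independently from $\nu_j$, and let all coordinates of $\psi$ equal one $\text{Bern}\{\eta(V)\}$ variable. This gives a random member of $\mathcal P$ whose mean differs from $\mu_{\nu_j}$ by at most $N^{-1/2}$ in expectation.

Condition on any distinct values of $V_1,\dots,V_n$ and average over the draw. The remaining data follow the experiment generated by $\nu_j$, and any rule becomes a function of $\mathcal S$ that does not depend on $j$. Its risk is thus at least the displayed infimum times $P(V_1,\dots,V_n\text{ distinct})$, minus $N^{-1/2}$. Let $N\to\infty$. ∎

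Given $\mathcal S$, the $\psi_i$ are independent Bernoulli variables with means $q_i=E(\eta_i\mid\mathcal S)$. By Jensen's inequality, the conditional mean absolute error is at least $|w\cdot q-\mu_\nu|$. If all $q_i\in[1/4,3/4]$, then
$$
E(|w\cdot\psi-\mu_\nu|\mid\mathcal S)\ge\max\{|w\cdot q-\mu_\nu|,\ \|w\|_2/16\}. \tag{S2}
$$
To see the second bound, let $\psi'$ be a conditionally independent copy and $W=w\cdot(\psi-\psi')$. Conditionally, $EW^2\ge\frac38\|w\|_2^2$ and $EW^4\le3\|w\|_2^4$. Hölder's inequality gives $E|W|\ge(EW^2)^{3/2}(EW^4)^{-1/2}\ge\|w\|_2/8$, and $E|W|$ is at most twice the left side of (S2).

Samples without complete cases have error 1, which exceeds each conditional lower bound used below.

## S3. Nonnegative weights with fixed $M$

### S3.1 An inequality for power weights

**Lemma S2.** *If $Z\in(0,1]$, $r\in[1,\Gamma]$ and $K\ge1$, then $EZ-E(rZ^{K+1})/E(rZ^K)\le B_K$.*

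*Proof.* Let $t$ be the ratio and $B=B_K$. Put $f(z)=\Gamma z^K(z-t)$ for $z<t$ and $f(z)=z^K(z-t)$ otherwise. Then $Ef(Z)\le E\{rZ^K(Z-t)\}=0$. It suffices to find $c\ge0$ with $z-t-B\le cf(z)$ on $(0,1]$. Such a $c$ exists if
$$
\frac{y-t-B}{f(y)}\le\frac{t+B-x}{|f(x)|}\quad\text{whenever }0<x<t<y\le1 .
$$
With $u=t-x$, $v=y-t$ and $G=\Gamma(x/y)^K$, this says that $uv(G-1)\le B(Gu+v)$. That is immediate if $G\le1$. Otherwise, Cauchy–Schwarz gives $(u+v)(1/u+G/v)\ge(1+\sqrt G)^2$, so
$$
\frac{uv(G-1)}{Gu+v}\le(y-x)\frac{\sqrt G-1}{\sqrt G+1}\le\Big(1-\frac xy\Big)\tanh(\tfrac14\log G)\le B.\qquad∎
$$

### S3.2 Proof of Theorem 4

*(a)* Let $\nu$ put odds $o$ on $(\eta,\pi)=(1,1/\Gamma)$ against $(x,1)$, and set $G=\Gamma x^M$. For a complete case, the posterior odds of $\eta_i=1$ are $o/G$ if all imputations equal 1, and zero otherwise. Every nonnegative rule therefore satisfies
$$
\mu_\nu-w\cdot q\ge(1-x)\Big(\frac o{o+1}-\frac o{o+G}\Big). \tag{S3}
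$$
At $o=\sqrt G$, the right side is $(1-x)\tanh(\frac14\log G)$. Maximize over $x$ and apply Lemma S1.

*(b)* Set $K=M-1$ and
$$
m(a)=\frac{E\{r\,\ell_a(\eta)^K\eta\}}{E\{r\,\ell_a(\eta)^K\}} .
$$
Let $\mu_n(a)$ be $m_n(a)$ with $\psi_i$ in place of the factor $H_i^{(m)}$, so that the estimator is $\mu_n(a_n)$. After division by $nM$, the numerators and denominators of $m_n(a)$ and $\mu_n(a)$ are unbiased for those of $m(a)$. They are polynomials in $a$ with a fixed number of coefficients, each an average of $n$ bounded independent terms. We use the identity
$$
\frac{\bar x}{\bar y}-\frac{E\bar x}{E\bar y}=\frac{(\bar x-E\bar x)-(\bar x/\bar y)(\bar y-E\bar y)}{E\bar y}. \tag{S4}
$$
Here $\|\bar x/\bar y\|_\infty\le1$, and $E\bar y\ge\ell_a(\mu)^K$ by Jensen's inequality. With $\ell_{\min}=\min_{\|a\|_1\le c_n}\ell_a(\mu)$, the suprema over $a$ of $\|m_n-m\|_\infty$ and $\|\mu_n-m\|_\infty$ thus have mean $O(\ell_{\min}^{-K}n^{-1/2})$. Also, $E\|\bar H-\mu\|_\infty=O(n^{-1/2})$, and the probability of no complete cases is exponentially small. By the definition of $a_n$, uniformly over $\mathcal P$,
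$$
E\|\mu_n(a_n)-\mu\|_\infty\le\min_{\|a\|_1\le c_n}\|m(a)-\mu\|_\infty+O(\ell_{\min}^{-K}n^{-1/2}). \tag{S5}
$$
The remainder tends to zero because $\ell_{\min}\ge(1-c_n)/2$.

Map each $a$ in the ball $\{\|a\|_1\le c_n\}$ to the Euclidean projection of $a+\mu-m(a)$ onto that ball. Brouwer's theorem gives a fixed point $a^*$. It satisfies $\{\mu-m(a^*)\}^\top(a-a^*)\le0$ throughout the ball. With $Z=\ell_{a^*}(\eta)$, it follows that
$$
c_n\|\mu-m(a^*)\|_\infty=a^{*\top}\{\mu-m(a^*)\}=EZ-\frac{E(rZ^{K+1})}{E(rZ^K)}. \tag{S6}
$$
Lemma S2 bounds the right side by $B_K$. Combine this with (S5) and $c_n\to1$.

*(c)* On $\mathcal P_s$, each coordinate satisfies $s\le E|\eta_j-\mu_j|\le2\min(\mu_j,1-\mu_j)$, so $\ell_{\min}\ge s/2$. By (S5), it suffices to show that $m(a^*)=\mu$ once $Kc_ns\ge2\log\Gamma$.

Suppose not. Then (S6) forces $\|a^*\|_1=c_n$. Put $z=EZ$ and $u=E(Z-z)_+=E(z-Z)_+$, so that $u\ge c_ns/2$. Jensen's inequality for $x\mapsto x(z+x)^K$ on $[0,\infty)$ gives
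$$
E\{rZ^K(Z-z)\}\ge u(z+u)^K-\Gamma uz^K.
$$
Since $z+u\le1$, we have $z/(z+u)\le1-u\le e^{-u}$. As $Ku\ge\log\Gamma$, the right side of the display is nonnegative. The right side of (S6) is then at most zero, a contradiction.

For the converse, $s\le1/4$ allows us to choose $x$ with $e^{-3s}<x<1-2s$. Then $G=\Gamma x^M>1$, so the bound (S3) with $o=1$ is a positive constant. Under $\nu$, the mean absolute deviation of $\eta$ is $(1-x)/2>s$. The random distribution in Lemma S1 thus lies in $\mathcal P_s$ with probability tending to one as $N\to\infty$. The error of a nonnegative rule is at most 1, so the same lower bound holds over $\mathcal P_s$.

*(d)* The convergence argument in Section S1.1 needs only $\operatorname{Var}(H)>0$ in place of (A5). Let $P$ be the law of $(V,H^{(1)},\dots,H^{(M)})$. Let $P^r$ and $P^*$ have densities $r/Er$ and $re^{\alpha+\lambda H}$ with respect to $P$, where $(\alpha,\lambda)$ are the limiting multipliers. Then $E^*H=EH=\mu$, and GR converges to $E^*\eta$.

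Since $\log(dP^*/dP^r)$ is affine in $H$, it has the same mean under $P^*$ and $P$. In terms of Kullback–Leibler divergences,
$$
\mathrm{KL}(P^*\|P^r)=\mathrm{KL}(P\|P^r)-\mathrm{KL}(P\|P^*)\le\log Er-E\log r\le(\log\Gamma)^2/8,
$$
where the last step is Hoeffding's lemma. Under both $P^*$ and $P^r$, the imputations are independent and identically distributed given $V$. The chain rule and Pinsker's inequality give
$$
\mathrm{KL}(P^*\|P^r)\ge2M\,E^*\big[\{E^*(H^{(1)}\mid V)-\eta\}^2\big]\ge2M(\mu-E^*\eta)^2.
$$
This proves the upper bound.

For the lower bound, take binary $\psi$ and two equally likely strata with $\eta=\frac12\pm\frac1{2\sqrt M}$. Let $r=1$ in the upper stratum and $r=\Gamma$ in the lower. Write $\lambda=2\sqrt M\,u$. The limiting multiplier minimizes $f_++\Gamma f_-$, where
$$
f_\pm(u)=E\{e^{\lambda(H-1/2)}\mid\pm\}=\Big(\cosh\frac u{\sqrt M}\pm\frac1{\sqrt M}\sinh\frac u{\sqrt M}\Big)^M .
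$$
These convex functions converge locally uniformly to $e^{u^2/2\pm u}$, so the minimizer converges to $u_\Gamma$. At the minimizer, $2\sqrt M$ times the limiting bias equals $(f_+-\Gamma f_-)/(f_++\Gamma f_-)$. This tends to $\tanh(u_\Gamma-\frac12\log\Gamma)=-u_\Gamma$. ∎

## S4. Proof of Theorem 3

Throughout, $\Lambda=\log(e+n/M)$, and $\lesssim$ and $\gtrsim$ hide constants depending only on $\Gamma$ and $\bar d$.

### S4.1 Lower bounds

For $0<\delta\le1/4$, let $\nu_\delta$ put mass $1/2$ on each of $(\frac12+\delta,1/\Gamma)$ and $(\frac12-\delta,1)$. Set $S_i=\sum_mH_i^{(m)}$ and $\gamma=\tanh(\frac12\log\Gamma)$. For a complete case, Bayes' rule gives $q_i=\frac12+\delta T_i$, where
$$
T_i=\tanh\Big\{\Big(S_i-\frac M2\Big)\log\frac{1+2\delta}{1-2\delta}-\frac12\log\Gamma\Big\},\qquad |T_i+\gamma|\le8\delta\Big|S_i-\frac M2\Big|. \tag{S7}
$$
The conditional bias is $\delta\,w\cdot T$. Since $\|w\|_2\ge n^{-1/2}$, Lemma S1 and (S2) give $\rho^+\ge\rho^\pm\gtrsim n^{-1/2}$.

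*Signed weights.* We may assume $M\le n$, since otherwise $n^{-1/2}$ dominates. Take $\delta=(nM)^{-1/4}/4$. Then $E(S_i-M/2)^2\le M/4+M^2\delta^2\le M/2$. With probability at least $1/2$, we have $\sum_i(S_i-M/2)^2\le nM$. On that event, (S7) and Cauchy–Schwarz give
$$
|w\cdot T+\gamma|\le8\delta\sqrt{nM}\,\|w\|_2=\|w\|_2/(2\delta).
$$
Either $\|w\|_2\ge\gamma\delta$, or the absolute conditional bias is at least $\gamma\delta/2$. By (S2), $\rho^\pm\gtrsim(nM)^{-1/4}$.

*Nonnegative weights.* Theorem 4(a) gives $\rho^+\gtrsim1/M$. Now take $\delta=\gamma/(32\sqrt{M\Lambda})$, and let $\mathcal G$ be the set of complete cases with $T_i>-\gamma/2$. By (S7), $i\in\mathcal G$ implies $|S_i-M/2|>2\sqrt{M\Lambda}$, and hence $|S_i-M\eta_i|>\sqrt{M\Lambda}$. By Hoeffding's inequality, this has probability at most $2e^{-2\Lambda}\le M/n$. So $|\mathcal G|\le2M$ with probability at least $1/2$. On that event, nonnegativity gives
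$$
w\cdot T\le-\gamma/2+2\sum_{i\in\mathcal G}w_i\le-\gamma/2+2\sqrt{2M}\,\|w\|_2 .
$$
Either $\|w\|_2\ge\gamma/(8\sqrt{2M})\ge\delta$, or the absolute conditional bias is at least $\gamma\delta/4$. Hence $\rho^+\gtrsim(M\Lambda)^{-1/2}$.

*One imputation.* Let $\delta=1/8$ and $\nu_0=\nu_\delta$. Obtain $\nu_1$ by adding to $\eta$ an independent, symmetric $\pm\delta$ variable. Both laws have $\mu_\nu=1/2$ and give $\mathcal S$ the same distribution. Among complete cases, $\eta$ has mean $m=\frac12-\gamma\delta$ under both. Its variances are $v_0=\delta^2(1-\gamma^2)$ and $v_1=v_0+\delta^2\ge2v_0$.

Under $\nu_j$, a complete case has $q_i=m+v_j(H_i^{(1)}-m)/\{m(1-m)\}$. The conditional bias is therefore $v_jx-\gamma\delta$, where $x$ is the same function of $\mathcal S$ for both $j$. For every $x$,
$$
|v_0x-\gamma\delta|+|v_1x-\gamma\delta|\ge\gamma\delta(1-v_0/v_1)\ge\gamma\delta/2 .
$$
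Lemma S1 gives $\rho^\pm(n,1)\ge\gamma/32$. The weights $p$ give $\rho^+(n,M)\le1$ for all $n$ and $M$.

### S4.2 Upper bounds

Assume $n,M\ge2$, set $K=M-1$, and write $\eta_i=\eta(V_i)$. Split the cohort into two halves. Let $\Omega$ be the event that each half has at least $n/(8\bar d)$ complete cases. Since $\pi\ge1/\bar d$, Chebyshev's inequality gives $P(\Omega^c)\lesssim1/n$. Off $\Omega$ we use the weights $p$, and expectations of errors below are restricted to $\Omega$. On $\Omega$, $\max_ip_i\lesssim1/n$, because $1\le d\le\bar d$.

Both constructions build two weight vectors from the first $K$ imputations and use the last imputation to interpolate between them.

**Lemma S3.** *Let $w^+$ and $w^-$ be weighting rules that do not use the $M$th imputation, and let $I$ be the interval with endpoints $w^\pm\cdot\eta$. Choose $w$ on the segment between $w^-$ and $w^+$ to minimize $|w\cdot H^{(M)}-\bar H|$. Then*
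$$
E|w\cdot\psi-\mu|\le E\operatorname{dist}(\mu,I)+2E(\|w^+\|_2+\|w^-\|_2)+n^{-1/2}.
$$

*Proof.* Let $\Delta_1=\max_\pm|w^\pm\cdot(\psi-\eta)|$ and $\Delta_2=\max_\pm|w^\pm\cdot(H^{(M)}-\eta)|$. These bound the corresponding quantities on the whole segment. Comparing $w$ with the point of the segment attaining $\operatorname{dist}(\mu,I)$ gives
$$
|w\cdot\psi-\mu|\le\operatorname{dist}(\mu,I)+\Delta_1+2\Delta_2+2|\bar H-\mu|.
$$
Given the inputs of $w^\pm$, the residuals are independent and centered, with variances at most $1/4$. Thus $E\Delta_j\le\frac12E(\|w^+\|_2+\|w^-\|_2)$. Finally, $2E|\bar H-\mu|\le n^{-1/2}$. ∎

*Signed weights.* Let $H_i'$ be the average of the first $K$ imputations, and $\varepsilon_i=H_i'-\eta_i$. Write $\langle\cdot,\cdot\rangle$ and $\operatorname{sd}(\cdot)$ for covariance and standard deviation under the weights $p$. Put $\tau=\operatorname{sd}(\eta)$ and $\sigma=\operatorname{sd}(\varepsilon)$, and note that $E\sigma\le M^{-1/2}$. With $a=2\Gamma\{1+(n/M)^{1/4}\}$ and the convention $0/0=0$, set
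$$
w_i^\pm=p_i\Big\{1\pm a\,\frac{H_i'-p\cdot H'}{\operatorname{sd}(H')}\Big\}.
$$
Then $\|w^\pm\|_2\lesssim an^{-1/2}$. The interval $I$ has center $p\cdot\eta$. Since $\operatorname{sd}(H')\le\tau+\sigma$, its half-length is
$$
\frac{a|\langle H',\eta\rangle|}{\operatorname{sd}(H')}\ge\frac{a\tau^2}{\tau+\sigma}-\frac{a|\langle\varepsilon,\eta\rangle|}\tau .
$$
Given all $V_i$ and $R_i$, the second moment of $\langle\varepsilon,\eta\rangle$ is at most $\tau^2\max_ip_i$. The last term therefore has mean $\lesssim an^{-1/2}$.

To locate the center, let $m=E(r\eta)/Er$. Since $r/Er\ge1/\Gamma$, we have $|\mu-m|\le\Gamma E(r|\eta-m|)/Er$. By (S4), $p\cdot\eta$ and $\sum_ip_i|\eta_i-m|$ estimate $m$ and $E(r|\eta-m|)/Er$ with mean absolute error $\lesssim n^{-1/2}$. Moreover, $\sum_ip_i|\eta_i-m|\le\tau+|p\cdot\eta-m|$. Hence $|p\cdot\eta-\mu|\le\Gamma\tau+\Delta$, where $\Delta\ge0$ and $E\Delta\lesssim n^{-1/2}$.

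Finally,
$$
\Gamma\tau-\frac{a\tau^2}{\tau+\sigma}\le\frac{2\Gamma^2\sigma}a .
$$
Indeed, the left side is nonpositive if $\tau\ge2\Gamma\sigma/a$, because $a\ge2\Gamma$, and it is at most $\Gamma\tau$ otherwise. Lemma S3 now bounds the risk by a multiple of $an^{-1/2}+a^{-1}M^{-1/2}\lesssim n^{-1/2}+(nM)^{-1/4}$.

*Nonnegative weights.* We use truncated products, of the form used to test bounded means by betting (Waudby-Smith and Ramdas, 2024). Let $\tilde\mu$ be the average of $H_i^{(1)}$ in the first half of the cohort. Set
$$
a=\min\{1,\sqrt{\Lambda/K}\},\qquad b=\frac{4\Gamma}{Ka},\qquad t=\tilde\mu-b,\qquad T=2\Gamma e^{\Lambda/4}.
$$
Give the first half zero weight. On the second half, take
$$
w_i^+\propto R_id_i\{1+\min(G_i,T)\},\qquad G_i=\prod_{m=1}^K\{1+a(H_i^{(m)}-t)\}\ge0 .
$$
Condition on the first half, and let $\varphi(V)=E\{1+\min(G,T)\mid V\}$. We have $E(G\mid V)=\{1+a(\eta-t)\}^K$. Thus $\varphi\le2$ when $\eta\le t$.

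When $\eta\ge t+b$, we have $E(G\mid V)\ge Kab=4\Gamma$. The variable $W=G/E(G\mid V)$ then has conditional mean 1 and conditional second moment at most $(1+a^2/4)^K\le e^{\Lambda/4}$. Using $\min(x,T)\ge x-x^2/(4T)$, we obtain
$$
\varphi\ge E\{\min(4\Gamma W,T)\mid V\}\ge4\Gamma-4\Gamma^2e^{\Lambda/4}/T=2\Gamma .
$$
Together with $1\le r\le\Gamma$, these two bounds give the pointwise inequality
$$
r\,\varphi\cdot(\eta-t)\ge2\Gamma(\eta-t-b).
$$
For $t<\eta<t+b$, it holds because the left side is positive and the right side is negative. Taking expectations and using $E(r\varphi)\ge1$ yields
$$
\frac{E(r\varphi\eta)}{E(r\varphi)}\ge t-2\Gamma|\tilde\mu-\mu|\ge\mu-b-(2\Gamma+1)|\tilde\mu-\mu| .
$$
By (S4), $w^+\cdot\eta$ estimates this ratio with mean absolute error $\lesssim Tn^{-1/2}$. So $E(\mu-w^+\cdot\eta)_+\lesssim b+Tn^{-1/2}$. On $\Omega$, we also have $\|w^+\|_2\lesssim Tn^{-1/2}$.

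Applying the same construction to $1-H_i^{(m)}$ gives $w^-$, with the same bounds on $E(w^-\cdot\eta-\mu)_+$ and $\|w^-\|_2$. The two positive parts sum to at least $\operatorname{dist}(\mu,I)$. By Lemma S3, the resulting nonnegative rule has risk
$$
\lesssim\frac1M+\frac1{\sqrt{M\Lambda}}+\frac{(e+n/M)^{1/4}}{\sqrt n}.
$$
The last term is $\lesssim n^{-1/2}$ if $n\le M$. Otherwise it is $\lesssim M^{-1/2}(n/M)^{-1/4}\lesssim(M\Lambda)^{-1/2}$. This completes the proof. ∎
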